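# A Short Proof of the Error Bound for Incremental Tensor-Train Compression of Streaming TT-Formatted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LR-iTT algorithm of Shang, Guo and Peng compresses a stream of tensors given in tensor-train (TT) format without expanding them. Its main guarantee is that a tolerance $\epsilon$ at each of the $d$ cores yields an error of at most $\sqrt d\,\epsilon$ for every snapshot. The usual proofs of such bounds split the error tensor into orthogonal pieces and measure each piece. We give a proof that needs no splitting. Expanding the square shows that the squared error equals the drop in the squared norm of a small matrix that the algorithm carries from mode to mode, and this drop is at most $\epsilon^2$ per mode. The proof is self-contained and covers full and reduced enrichment together. A rank-one example shows that the constant $\sqrt d$ is optimal.

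## 1. Introduction

Low-rank solvers for kinetic equations return solutions in compressed form, for example in the TT format [1]. Building a reduced-order model from them requires a basis common to many such solutions. The incremental method TT-ICE [2] grows a TT basis from dense snapshots. Shang, Guo and Peng [3] introduced LR-iTT, which does so from snapshots that are already tensor trains. Their main theorem [3, Theorem 4.1] bounds the error of each stored snapshot by $\sqrt d\,\epsilon$ when no rounding is applied. This bound has since been used in the analysis of hyper-reduced models [4].

The proof in [3] forms $d$ error tensors, computes their norms, and shows that they are pairwise orthogonal. Related bounds have been proved by induction on the number of modes [1, 2] and by nested orthogonal projectors [5]. All three arguments decompose the error in the full tensor space.

In this note we follow a single number instead. The algorithm passes small matrices $C_0,C_1,\dots,C_d$ from one mode to the next. If $\mathbf A$ is the incoming snapshot and $\mathbf B$ is its stored approximation, then
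$$
\|\mathbf A\|_F^2=\|C_0\|_F^2,\qquad \|\mathbf B\|_F^2=\langle\mathbf B,\mathbf A\rangle=\|C_d\|_F^2 .
$$
The squared error is therefore $\|C_0\|_F^2-\|C_d\|_F^2$, and it remains to see that each mode lowers $\|C_i\|_F^2$ by at most $\epsilon^2$.

The ingredients are classical. Measuring a projection error by the loss of squared norm underlies the matrix error indicator of Yu, Gu and Li [6] and the error formula for the sequentially truncated HOSVD [7]. For TT sweeps, this identity is recorded as a diagnostic in [5, Eq. (8)]. Verstraete and Cirac [8, Lemma 1] bound a TT truncation error by computing an inner product one mode at a time, with an extra factor $2$ in the squared bound. Our contribution is to arrange these ideas so that the decomposition of the error becomes unnecessary. It has two parts.

- **A short proof of the full theorem.** We prove [3, Theorem 4.1] from one lemma about a single core and one expansion of a square. No result from the literature is used.
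- **Sharpness.** The bound is attained for every $d$, under either enrichment rule.

Section 2 fixes the notation, and Section 3 recalls the algorithm. Section 4 gives the proof and compares it with earlier ones. Section 5 concludes.

## 2. Tensor train representations

We regard a TT core as a family of matrices $U(1),\dots,U(n)$ of equal size, called its *slices*. The same letter $U$ denotes its left unfolding, obtained by stacking the slices vertically. This ordering of the rows may differ from that in [3] by a permutation, which has no effect on the algorithm.

A core $U$ is *left-orthogonal* if $U^TU=\sum_j U(j)^TU(j)=I$. A core $V$ is *right-orthogonal* if $\sum_j V(j)V(j)^T=I$. Taking traces shows that, for such cores and any matrix $X$ of compatible size,
$$
\sum_j\|U(j)X\|_F^2=\|X\|_F^2,\qquad \sum_j\|XV(j)\|_F^2=\|X\|_F^2. \tag{2.1}
$$

Each incoming snapshot $\mathbf A\in\mathbb R^{n_1\times\cdots\times n_d}$ is given as
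$$
\mathbf A(j_1,\dots,j_d)=C_0\,V_1(j_1)\cdots V_d(j_d). \tag{2.2}
$$
Here $C_0$ is a scalar, and $V_i$ is right-orthogonal with slices of size $s_{i-1}\times s_i$, where $s_0=s_d=1$. The hypothesis of [3], that all cores are right-orthogonal, is the case $C_0=1$. Allowing any $C_0$ also covers the common convention in which the first core carries the norm of the snapshot.

## 3. Incremental construction of the accumulated tensor

After $k-1$ snapshots, LR-iTT holds left-orthogonal cores $U_1^{k-1},\dots,U_d^{k-1}$ and coefficient vectors $c_1,\dots,c_{k-1}$, which are the columns of the last core. The slices of $U_i^{k-1}$ have size $r_{i-1}^{k-1}\times r_i^{k-1}$, with $r_0^{k-1}=1$. The accumulated tensor is
$$
\boldsymbol\psi^{k-1}(j_1,\dots,j_d,m)=U_1^{k-1}(j_1)\cdots U_d^{k-1}(j_d)\,c_m,\qquad m=1,\dots,k-1 .
$$
The process starts either from an exact representation of $\mathbf A^1$ in this form, or from any left-orthogonal cores to which $\mathbf A^1$ is then added by the update below.

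To add a snapshot $\mathbf A=\mathbf A^k$ of the form (2.2), the algorithm performs steps (a) and (b) for $i=1,\dots,d$, followed by (c) and (d). We write $U_i$ for the new core $U_i^k$ and work in exact arithmetic.

**(a) Forming the residual.** Append zero rows to the slices of $U_i^{k-1}$ until they have $r_{i-1}^k$ rows, and call the resulting core $\widetilde U_i$. Set
$$
W_i(j)=C_{i-1}V_i(j),\qquad R_i=(I-\widetilde U_i\widetilde U_i^T)W_i .
$$

**(b) Enriching the core.** Let $a_\ell$ be the norm of column $\ell$ of $R_i$, and choose a set $S_i$ of column indices as follows.

- If $\|R_i\|_F\le\epsilon$, then $S_i$ is empty.
- Otherwise, full enrichment (LR-iTT-F) takes all columns.
- Reduced enrichment (LR-iTT-R), with parameter $\alpha\in(0,1]$, instead omits some columns with $a_\ell<\alpha\max_t a_t$. It omits them in order of increasing norm, for as long as their squared norms sum to at most $\epsilon^2$.

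In every case,
$$
\sum_{\ell\notin S_i}a_\ell^2\le\epsilon^2. \tag{3.1}
$$
Let the columns of $P_i$ be an orthonormal basis of the span of the selected columns of $R_i$, and set $U_i=[\,\widetilde U_i\;\;P_i\,]$. This core is left-orthogonal, because zero rows preserve $\widetilde U_i^T\widetilde U_i=I$ and because $\widetilde U_i^TR_i=0$. The matrix passed to the next mode is
$$
C_i=U_i^TW_i=\sum_j U_i(j)^T\,C_{i-1}\,V_i(j). \tag{3.2}
$$

**(c) Storing the coefficients.** Pad $c_1,\dots,c_{k-1}$ with zeros to length $r_d^k$, and append the vector $c_k=C_d$.

**(d) Optional rounding.** If a rank exceeds a prescribed maximum, apply TT-rounding.

This is [3, Algorithm 3.1] written in slices. The matrices $W_i$, $R_i$ and $P_i$ are those of [3], where $C_d$ is denoted by $W_{d+1}$.

## 4. Theoretical properties

We first prove the error bound and then compare the proof with existing ones.

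### 4.1. Approximation properties

**Lemma 4.1 (Loss at one mode).** *For $i=1,\dots,d$,*
$$
\|C_{i-1}\|_F^2-\|C_i\|_F^2\le\sum_{\ell\notin S_i}a_\ell^2\le\epsilon^2 .
$$

*Proof.* By (2.1) and (3.2), the left side equals $\|W_i\|_F^2-\|U_i^TW_i\|_F^2$. Since $U_i$ has orthonormal columns, this is the sum of the squared distances of the columns of $W_i$ from $\operatorname{range}(U_i)$. Column $\ell$ of $W_i$ differs from column $\ell$ of $R_i$ by a vector in $\operatorname{range}(\widetilde U_i)\subseteq\operatorname{range}(U_i)$. Its distance is therefore $0$ if $\ell\in S_i$, and at most $a_\ell$ otherwise. Now apply (3.1). $\square$

**Theorem 4.2** ([3, Theorem 4.1]). *Suppose that LR-iTT-F or LR-iTT-R builds $\boldsymbol\psi$ from the snapshots $\mathbf A^1,\dots,\mathbf A^{n_\mu}$ and that step (d) is never applied. Then*
$$
\|\mathbf A^k-\boldsymbol\psi(:,\dots,:,k)\|_F\le\sqrt d\,\epsilon,\qquad k=1,\dots,n_\mu .
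$$

*Proof.* The padding in (a) gives
$$
U_i^k(j)\begin{pmatrix}x\\0\end{pmatrix}=\begin{pmatrix}U_i^{k-1}(j)\,x\\0\end{pmatrix}.
$$
Applying this for $i=d,\dots,1$ to a padded coefficient vector shows that an update leaves all earlier snapshots unchanged. A snapshot used for initialization is stored exactly. It thus suffices to compare $\mathbf A=\mathbf A^k$ with the tensor stored at its own update,
$$
\mathbf B(j_1,\dots,j_d)=U_1(j_1)\cdots U_d(j_d)\,C_d .
$$

We evaluate three sums over $j_1,\dots,j_d$, one index at a time:
$$
\begin{aligned}
\|\mathbf A\|_F^2&=\sum\big|C_0V_1(j_1)\cdots V_d(j_d)\big|^2=\|C_0\|_F^2,\\
\|\mathbf B\|_F^2&=\sum\big|U_1(j_1)\cdots U_d(j_d)C_d\big|^2=\|C_d\|_F^2,\\
\langle\mathbf B,\mathbf A\rangle&=\sum C_d^T\,U_d(j_d)^T\cdots U_1(j_1)^T\,C_0\,V_1(j_1)\cdots V_d(j_d)=C_d^TC_d .
\end{aligned}
$$
The first line uses (2.1) in the order $j_d,\dots,j_1$, and the second uses (2.1) in the order $j_1,\dots,j_d$. In the third, summing over $j_1$ turns the middle three factors into $C_1$ by (3.2), summing over $j_2$ then gives $C_2$, and so on. Expanding the square and applying Lemma 4.1, we obtain
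$$
\|\mathbf A-\mathbf B\|_F^2=\|C_0\|_F^2-\|C_d\|_F^2=\sum_{i=1}^d\big(\|C_{i-1}\|_F^2-\|C_i\|_F^2\big)\le d\,\epsilon^2. \qquad\square \tag{4.1}
$$

The exactness property [3, Corollary 4.2] follows from the same identity.

**Corollary 4.3 (Exactness).** *In the setting of Theorem 4.2, if LR-iTT-F enriches every core when a snapshot arrives, then that snapshot is stored exactly.*

*Proof.* Each $S_i$ contains all columns, so by Lemma 4.1 no term of the sum in (4.1) is positive. $\square$

**Remark 4.4 (Sharpness).** Suppose $0<d\epsilon^2<1$, and put $\gamma_i=\sqrt{1-i\epsilon^2}$. Take all mode sizes equal to $2$ and all ranks equal to $1$. Initialize with $\mathbf A^1=e_1\otimes\cdots\otimes e_1$, so that each stored core is $(1,0)^T$. Define $\mathbf A^2$ by $C_0=1$ and the right-orthogonal cores
$$
V_i(1)=\gamma_i/\gamma_{i-1},\qquad V_i(2)=\epsilon/\gamma_{i-1}.
$$
If $C_{i-1}=\gamma_{i-1}$, then $W_i=(\gamma_i,\epsilon)^T$ and $\|R_i\|_F=\epsilon$. Hence no enrichment occurs, and $C_i=\gamma_i$. By (4.1), the squared error of $\mathbf A^2$ is exactly $1-\gamma_d^2=d\epsilon^2$.

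### 4.2. Comparison with existing proofs

The proof in [3] introduces $d+1$ intermediate tensors and their successive differences, and it rests on four lemmas. Lemma 4.1 above plays the role of the first, the local residual bound. The other three compute the norms of the differences and establish their pairwise orthogonality through interface matrices. They are replaced here by the three sums preceding (4.1). The invariance of earlier snapshots, which [3] uses without proof, is the analogue of [2, Theorem 4].

Two shorter arguments are known for related algorithms. The induction of [1, Theorem 2.2], adapted to TT-ICE in [2, Theorem 2], compares the remaining part of the tensor with its approximation at each level and splits their difference into two orthogonal terms. The argument of [5, Proposition 1] builds a nested chain of projectors on the full tensor space and identifies each consecutive difference with a local residual mapped through an isometry. Both express the error through residuals of exponentially large unfoldings. To obtain Theorem 4.2 from either, one must still identify the norms of those residuals with the norms of the core residuals, and then bound the latter.

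The present proof omits both the decomposition and the identification. It uses no intermediate tensor, no unfolding of a full tensor, and no orthogonality relation between tensors. The only tensors that occur are the input and the output, and the errors add because a sum of real numbers telescopes. This works because the update (3.2) is the standard recursion for a TT inner product (see [1], or [4, Eq. (3.7)]). The algorithm has therefore already computed the cross term in $\|\mathbf A-\mathbf B\|_F^2$.

## 5. Conclusions

We proved the $\sqrt d\,\epsilon$ error bound for LR-iTT-F and LR-iTT-R by tracking the norm of the matrix passed between modes, and we showed that the bound is attained. The enrichment rule enters only through (3.1), so the proof applies to any column selection with that property. As in [3], the theorem concerns exact arithmetic and does not include the additional error of TT-rounding.
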